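# The exact order of convergence of zero-finding and optimization under the r-fold integrated Wiener measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a zero, or of the global minimum, of a random function on $[0,1]$ with the conditional $r$-fold integrated Wiener distribution. For $r\ge1$ and boundary values of opposite signs, the average number of evaluations needed to locate a zero to within $\epsilon$ is
$$\frac{\log\log(1/\epsilon)}{\log\rho_r}+O(1),$$
where $\rho_r\in(1,2)$ solves $\rho^{-1}+\dots+\rho^{-r}+\frac12\rho^{-r-1}=1$. Function values attain this bound, and adaptively chosen continuous linear functionals cannot improve it. For global optimization at a fixed confidence level, with $r\ge2$ and boundary slopes that force an interior minimum, we determine the number of evaluations up to an additive constant, both with and without derivatives. The main lemma also gives the Kung–Traub bound $2^{n-1}$ on the order of every Borel measurable iteration without memory that uses $n$ linear evaluations.

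*Keywords:* Zero-finding; Optimization; Average-case complexity; Order of convergence

## 1. Introduction

Interpolation methods converge superlinearly to a simple zero or a nondegenerate minimum. We ask how fast an arbitrary method can converge when it may use all past data and choose each new measurement freely. For zero-finding, the worst-case setting does not detect superlinear convergence: bisection is optimal for smooth functions that change sign, even among methods that use arbitrary linear functionals [10]. We therefore use a probability model, the conditional $r$-fold integrated Wiener measure.

Novak, Ritter and Woźniakowski [8] proved that for $r\ge2$ the average-case complexity of zero-finding in this model has order $\log\log(1/\epsilon)$. Up to additive constants, their lower and upper bounds are
$$\frac{\log\log(1/\epsilon)}{\log\beta}\quad(\text{any }\beta>r+\tfrac12),\qquad \frac{\log\log(1/\epsilon)}{\log((1+\sqrt5)/2)}. \tag{1.1}$$
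The base of the logarithm is the order of convergence per evaluation. Thus (1.1) places the optimal order between that of the secant method and $r+1/2$.

We show that the optimal order is $\rho_r$ for every $r\ge1$, and we determine the complexity to within a bounded number of evaluations. The numbers $\rho_s$, and a second family $\gamma_s$, are defined in (2.1). Their approximate values are as follows.

| $s$ | 1 | 2 | 3 | limit |
|---|---|---|---|---|
| $\rho_s$ | 1.366 | 1.740 | 1.886 | 2 |
| $\gamma_s$ | 1.191 | 1.403 | 1.502 | $(1+\sqrt5)/2$ |

Calvin [5] used the same model for global optimization, viewed as the search for a particular zero of the derivative. He proved that a mean error of $\epsilon$ requires at least a positive power of $\log(1/\epsilon)$ evaluations. We ask instead for error at most $\epsilon$ with a fixed probability $1-\delta$. For $r\ge2$ the cost is then doubly logarithmic. The optimal order is $\rho_{r-1}$ if derivatives are available and $\gamma_{r-1}$ if they are not. Hence derivatives save a definite fraction of the evaluations in optimization, whereas in zero-finding they save at most a bounded number. We do not improve the mean-error bound of [5].

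Our upper bounds use classical methods. Inverse interpolation is analyzed by Traub [12], and minimization by interpolation by Brent [3] and Tamir [11]. As in [8], we safeguard the zero-finder by bisection.

The main contribution is the lower bound. Brent, Winograd and Wolfe [4] bounded the order of iterations with memory that evaluate a fixed number of consecutive derivatives at each point. With information of that kind, the interpolation error factors over the evaluation points. This fails when derivatives may be skipped or general functionals are used. We recover a factorization by replacing each evaluation point with the zeros of a Wronskian (Lemma 3.1).

The same difficulty arises in the conjecture of Kung and Traub [7] that an iteration without memory using $n$ function or derivative evaluations has order at most $2^{n-1}$. Woźniakowski [16] proved it for Hermite information. Wasilkowski [15] proved it for a wider class, including information that is well poised for complex Birkhoff interpolation. We know of no earlier proof without such a restriction. As a by-product, Section 6 proves it for arbitrary linear functionals, assuming only Borel measurability.

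## 2. Problem formulation

Fix $r\ge1$, $\mathbf a=(a_0,\dots,a_r)$ and $\mathbf b=(b_0,\dots,b_r)$. As in [5,8], let
$$F=\{f\in C^r([0,1]): f^{(i)}(0)=a_i,\ f^{(i)}(1)=b_i,\ 0\le i\le r\},$$
and let $P_r$ be the law of $r$-fold integrated Brownian motion with these initial values, conditioned on these terminal values. To treat both problems together, fix $q\in\{0,1\}$ and assume throughout that
$$g=f^{(q)},\qquad s=r-q\ge1,\qquad a_q<0<b_q.$$
The *root error* of a point $x$ is $\operatorname{dist}(x,g^{-1}(0))$, and its *residual error* is $|g(x)|$. Its *optimization error* is $\Delta(x)=f(x)-\min f$.

An algorithm with *linear information* evaluates $L_1f,L_2f,\dots$, where $L_n$ is a continuous linear functional on $C^r([0,1])$ that depends on the preceding $n-1$ values. This includes all the evaluations $f^{(j)}(t)$, $j\le r$, allowed in [5,8]. Let $\mathcal F_n$ be the $\sigma$-field generated by the first $n$ values, and let $X_n\in[0,1]$ be the approximation computed from them. The algorithm may stop adaptively, and its cost $n(f)$ is the number of evaluations. All choices are Borel measurable and arithmetic is exact. When convenient, we continue a stopped algorithm by evaluating $f(0)$ and repeating its output.

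Set $\alpha_1=\dots=\alpha_s=1$ and $\alpha_{s+1}=1/2$. Define $\rho=\rho_s$ and $\gamma=\gamma_s$ as the positive solutions of
$$\sum_{i=1}^{s+1}\alpha_i\rho^{-i}=1,\qquad \sum_{i=1}^{s+1}\alpha_i\gamma^{-i-1}=1. \tag{2.1}$$
Then $1<\gamma<\rho<2$. Until Section 6, the letters $c,C$ denote positive constants that depend only on $r,\mathbf a,\mathbf b$ and may change from line to line.

**Theorem 2.1.** *Let $\operatorname{err}$ denote the root error or the residual error. For every algorithm with linear information and every $A>0$,*
$$P_r\big(\operatorname{err}(X_n)\le\exp(-A\rho_s^{\,n})\text{ for some }n\ge0\big)\le C/A.$$
*If $q=1$ and the algorithm uses only values of $f$, the same holds with $\gamma_s$ in place of $\rho_s$.*

In particular, every algorithm satisfies $\log(1/\operatorname{err}(X_n))=O(\rho_s^n)$ almost surely. The case $q=0$ of the next theorem closes the gap in (1.1).

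**Theorem 2.2.** *Let $0<\epsilon<1/3$.*

*(a) Every algorithm with linear information whose average root error or average residual error is at most $\epsilon$ satisfies*
$$\int_F n(f)\,P_r(\mathrm df)\ge\frac{\log\log(1/\epsilon)}{\log\rho_s}-C.$$

*(b) There is an algorithm that uses only values of $g$, has both errors at most $\epsilon$ for every $f\in F$, and satisfies*
$$\int_F n(f)\,P_r(\mathrm df)\le\frac{\log\log(1/\epsilon)}{\log\rho_s}+C.$$

Let $n^{\rm lin}(\epsilon,\delta)$ be the least $n$ for which some algorithm with linear information has $P_r(\Delta(X_n)\le\epsilon)\ge1-\delta$. Define $n^{\rm val}(\epsilon,\delta)$ in the same way for algorithms that use only values of $f$.

**Theorem 2.3.** *Let $r\ge2$ and $a_1<0<b_1$, and fix $\delta\in(0,1)$. As $\epsilon\to0$,*
$$n^{\rm lin}(\epsilon,\delta)=\frac{\log\log(1/\epsilon)}{\log\rho_{r-1}}+O(1),\qquad n^{\rm val}(\epsilon,\delta)=\frac{\log\log(1/\epsilon)}{\log\gamma_{r-1}}+O(1).$$
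*The $O(1)$ terms depend on $\delta,r,\mathbf a,\mathbf b$. Values of $f$ and $f'$ suffice for the first formula.*

Let $\Pi_n$ be the space of real polynomials of degree at most $n$. An *iteration without memory using $n$ linear evaluations* starts from $x\in\mathbb R$ and evaluates $n$ linear functionals of $f$, each depending on $x$ and the preceding values. It returns a point $\phi(f,x)$ determined by $x$ and the $n$ values. We only need its action on $\Pi_n$, where we assume that its choices are Borel measurable.

**Theorem 2.4.** *For every such iteration with $n\ge1$, Lebesgue almost every $f\in\Pi_n$, and every real zero $z$ of $f$,*
$$\limsup_{x\to z}\frac{|\phi(f,x)-z|}{|x-z|^{2^{n-1}}}>0.$$
*Thus its order is at most $2^{n-1}$.*

The rest of this section collects facts used in the proofs. If $y_n=A\rho^n$, then (2.1) gives
$$\sum_{i=1}^{s+1}\alpha_i\big(y_{n-i}\pm\sqrt{y_{n-i}}\big)=y_n\pm(1+\tau)\sqrt{y_n}, \tag{2.2}$$
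where $\tau=\sum_i\alpha_i\rho^{-i/2}-1>0$. If $y_n=A\gamma^n$, the same holds with $y_{n-1-i}$ in place of $y_{n-i}$ and another $\tau>0$. The term $\tau\sqrt{y_n}$ will absorb all lower-order losses.

The Cameron–Martin space $H$ of $P_r$ consists of the functions in $W_2^{r+1}([0,1])$ whose derivatives of orders $0,\dots,r$ vanish at both endpoints. Its norm is $\|u\|_H=\|u^{(r+1)}\|_2$. Given adaptive linear information, a Gaussian measure has the same conditional distribution as if the realized functionals had been fixed in advance [13, Chapter 6]. Hence $g$ is Gaussian given $\mathcal F_n$, with a mean function $\mu_n$ and standard deviation
$$\sigma_n(t)=\sup\{|u^{(q)}(t)|:u\in H_n,\ \|u\|_H\le1\}, \tag{2.3}$$
where $H_n=H\cap\ker L_1\cap\dots\cap\ker L_n$. Since $q+1\le r$, we have $\|u^{(q+1)}\|_\infty\le\|u\|_H$, so $\sigma_n$ is 1-Lipschitz. Let
$$p_n(t)=\frac1{\sqrt{2\pi}\,\sigma_n(t)}\exp\Big(-\frac{\mu_n(t)^2}{2\sigma_n(t)^2}\Big)$$
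be the conditional density of $g(t)$ at zero, with $p_n(t)=0$ if $\sigma_n(t)=0$.

Fix smooth functions $\psi_0,\dots,\psi_s$ with compact support in $(-1,2)$ such that $\psi_j^{(q)}(t)=t^j$ on $[0,1]$. Call $I=[a,a+d]$ *interior* if $[a-d,a+2d]\subset[0,1]$. For such $I$, the functions $\psi_{I,j}(t)=d^{r+1/2}\psi_j((t-a)/d)$ satisfy
$$\|\psi_{I,j}\|_H\le C,\qquad \psi_{I,j}^{(q)}(t)=d^{s+1/2}\Big(\frac{t-a}d\Big)^j\quad(t\in I). \tag{2.4}$$
In particular, $\sigma_0(t)\ge c\min\{t,1-t\}^{s+1/2}$. Consequently, if $\|g'\|_\infty\le A$, then every zero $z$ of $g$ satisfies
$$\min\{z,1-z\}\ge c/A,\qquad \sigma_0(z)\ge cA^{-s-1/2}. \tag{2.5}$$

Put $\omega(h)=\sqrt{h(1+\log(1/h))}$, which is increasing on $(0,1]$. Let $K=K(g)\in[3,\infty]$ be the least number such that

- $\|g^{(i)}\|_\infty\le K$ for $0\le i\le s$;
- $|g^{(s)}(t)-g^{(s)}(t')|\le K\omega(|t-t'|)$ for $t\ne t'$;
- $|g(0)|$, $|g(1)|$ and $\min_t\max\{|g(t)|,|g'(t)|\}$ are at least $1/K$.

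Suppose that $K<\infty$. On each component of $\{|g|<1/K\}$ we have $|g'|\ge1/K$, so $g$ maps that component bijectively onto $(-1/K,1/K)$. Therefore
$$\operatorname{dist}(x,g^{-1}(0))\le K|g(x)|\qquad\text{whenever }|g(x)|<1/K. \tag{2.6}$$

The next two lemmas are simple forms of Bulinskaya's lemma and Rice's formula; see [1].

**Lemma 2.5.** *We have $E\int_0^1p_n(t)\,\mathrm dt\le C$ and $P_r(K>v)\le Cv^{-1/8}$ for $v>0$.*

**Proof.** Near the endpoints, $Eg(t)$ is bounded away from zero. Elsewhere $\sigma_0(t)$ is bounded away from zero. In both cases
$$P_r(|g(t)|\le h)\le Ch\qquad(h>0). \tag{2.7}$$
Since $p_n(t)\le\liminf_{h\to0}(2h)^{-1}P_r(|g(t)|\le h\mid\mathcal F_n)$, Fatou's lemma gives the first assertion.

Let $M$ be the least constant in the first two conditions defining $K$. The process $g^{(s)}$ is a Brownian motion plus a Gaussian polynomial. By Lévy's modulus of continuity, $M$ is finite almost surely. An almost surely finite measurable seminorm of a Gaussian vector is integrable by Fernique's theorem [2], so $P_r(M>v^{1/8})\le Cv^{-1/8}$.

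We may assume that $v$ is large. If $M\le v^{1/8}$ and $K>v$, then $|g(t)|,|g'(t)|<1/v$ for some $t$. The function $g'$ is Hölder continuous with exponent $1/3$ and constant $CM$. Hence $|g|\le Cv^{-7/8}$ on an interval of length $v^{-3/4}$. By (2.7) and Markov's inequality, this has probability at most $Cv^{-1/8}$. □

**Lemma 2.6.** *Let $G$ be a Gaussian process with $C^1$ paths on a compact interval, with standard deviation $\sigma(t)$ and density $p(t)$ at zero. For $\Lambda>0$ and any countable union $B$ of compact subsets of $\{\sigma>0\}$,*
$$P(G\text{ has a zero in }B,\ \|G'\|_\infty\le\Lambda)\le2\Lambda\int_Bp(t)\,\mathrm dt.$$

**Proof.** It suffices to treat compact $B$. Let $B_w$ be its $w$-neighborhood in the interval, with $w$ small. On the stated event, $|G|\le\Lambda w$ on a subset of $B_w$ of measure at least $w$. The probability is therefore at most $w^{-1}\int_{B_w}P(|G(t)|\le\Lambda w)\,\mathrm dt$. Let $w\to0$ and use dominated convergence. □

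## 3. Proof of Theorem 2.1

It suffices to treat large $A$, and we may replace $A$ by a constant multiple. It also suffices to treat the root error. Indeed, if $K\le\exp(A)$ and $|g(X_n)|\le\exp(-2A\rho^n)$, then (2.6) bounds the root error by $\exp(-A\rho^n)$, while $P_r(K>\exp(A))\le C/A$. The same applies with $\gamma$.

### 3.1. A product bound for polynomials

Write $\|u\|_1$ for the sum of the absolute values of the coefficients of a polynomial $u$.

**Lemma 3.1.** *For every $s\ge1$ there is $c_s>0$ with the following property. To linear functionals $\ell_1,\dots,\ell_s$ on $\Pi_s$ one can assign sets $Z_1,\dots,Z_s\subset\mathbb R$ and a polynomial $u\in\Pi_s$ such that:*

1. *$Z_i$ has at most $s^2$ points and is a Borel function of $\ell_1,\dots,\ell_i$ alone;*
2. *$\|u\|_1=1$ and $\ell_1u=\dots=\ell_su=0$;*
3. *for $|t|\le1$,*
$$|u(t)|\ge c_s\prod_{i=1}^s\min\{1,\operatorname{dist}(t,Z_i)\}.$$

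The first property is essential. An algorithm determines $Z_i$ when it chooses its $i$th functional, and later choices cannot move this set.

**Proof.** For a subspace $U\subset\Pi_s$ with basis $u_1,\dots,u_m$, let
$$W_U=\det\big(u_j^{(i-1)}\big)_{i,j=1}^m.$$
This Wronskian is a nonzero polynomial of degree at most $ms$, determined by $U$ up to a constant factor.

We claim that there is $\kappa=\kappa(s)\in(0,1]$ with the following property. If $W_U$ has no complex zero in the open disk with real center $t$ and radius $d$, then each nonzero member of $U$ has at most $m-1$ zeros, counted with multiplicity, in the concentric open disk of radius $\kappa d$. Related uses of Wronskians to count zeros appear in [9,14].

An affine substitution reduces the claim to $t=0$, $d=1$. Suppose that it fails. Then for some $m$ there are systems $u_1^k,\dots,u_m^k$, orthonormal in the coefficient inner product, whose Wronskians have no zero in the unit disk, while $u_1^k$ has $m$ zeros of modulus less than $1/k$. A subsequence converges to an orthonormal system $u_1,\dots,u_m$, whose Wronskian $W$ is not identically zero. By Hurwitz's theorem, $u_1$ vanishes to order at least $m$ at $0$, so $W(0)=0$. Hurwitz's theorem now gives zeros of the approximating Wronskians near $0$. This contradiction proves the claim.

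Put $U_0=\Pi_s$ and $U_i=U_{i-1}\cap\ker\ell_i$. If $\ell_i$ vanishes on $U_{i-1}$, use in its place the first coefficient functional that does not. Then $\dim U_i=s+1-i$. Let $Z_i$ be the set of real parts of the zeros of $W_{U_i}$, and let $u$ span $U_s$ with $\|u\|_1=1$. Properties 1 and 2 hold.

Fix $t\in[-1,1]$ and order the complex zeros $\zeta_1,\dots,\zeta_{\deg u}$ of $u$ by distance from $t$. Since $u$ belongs to the $m$-dimensional space $U_{s+1-m}$, the claim gives
$$|t-\zeta_m|\ge\kappa\min\{1,\operatorname{dist}(t,Z_{s+1-m})\}.$$
The norm $\|\cdot\|_1$ is submultiplicative, and $1+|\zeta_m|\le2+|t-\zeta_m|$. Hence
$$|u(t)|\ge\prod_m\frac{|t-\zeta_m|}{1+|\zeta_m|}\ge\prod_m\frac{\min\{1,|t-\zeta_m|\}}3.$$
Property 3 follows with $c_s=(\kappa/3)^s$. □

### 3.2. Linear information

Insert $s$ zero functionals at the start of the algorithm. This shift only changes $A$ by a constant factor. Put
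$$y_n=A\rho^n,\qquad e_n=\exp(-y_n+\sqrt{y_n}),\qquad h_n=e_ny_n^{-5}.$$
We take $A$ so large that, for all $n\ge0$,
$$e_{n+1}\le h_n,\qquad h_n\ge\exp(-y_n),\qquad y_n\ge\max\{3n+6,6s^2\}. \tag{3.1}$$
Let $G_n$ be the event that $\sigma_n(z)\ge e_n$ at every zero $z$ of $g$. By (2.5) and Markov's inequality, $P_r(G_0^c)\le C/A$. Because of the inserted functionals, $G_0$ implies $G_1,\dots,G_s$.

Call a finite union $B$ of closed subintervals of $[0,1]$ *$n$-thin* if it is $\mathcal F_n$-measurable and meets every interval of length $e_n$ in a set of measure at most $e_ny_n^{-4}$.

**Lemma 3.2.** *If $B$ is $n$-thin, then $P_r(G_n\cap\{g\text{ has a zero in }B\})\le C/y_n$.*

**Proof.** Drop the subscript $n$. Since $E\|\mu'\|_\infty\le E\|g'\|_\infty\le C$, both norms are at most $y$ outside an event of probability $C/y$. Condition on $\mathcal F_n$ and suppose that $\|\mu'\|_\infty\le y$. Put $B'=B\cap\{\sigma\ge e\}$ and $\theta=\mu/\sigma$.

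Let $t\in B'$. If $|\theta(t)|>2\sqrt y$, then $p(t)\le\exp(-y)$. Otherwise put $w=e/(12y^2)$. For $t'\in[0,1]$ with $|t'-t|\le w$, we have $|\sigma(t')-\sigma(t)|\le\sigma(t)/12$ and
$$|\theta(t')-\theta(t)|\le\frac{(y+2\sqrt y)w}{\sigma(t')}\le\frac1{2y}.$$
It follows that $p(t')\ge p(t)/4$. In either case,
$$p(t)\le\exp(-y)+\frac4w\int_{[t-w,t+w]\cap[0,1]}p(t')\,\mathrm dt'.$$
Integrating over $B'$ and using thinness gives
$$\int_{B'}p\le\exp(-y)+48y^{-2}\int_0^1p.$$
Apply Lemma 2.6 conditionally with $\Lambda=y$, take expectations, and use Lemma 2.5. □

**Lemma 3.3.** *If $A$ is sufficiently large, then for every $n\ge s+1$ there are sets $B_{n,0},\dots,B_{n,s}$ such that $B_{n,i}$ is $(n-s-1+i)$-thin and $\sigma_n\ge e_n$ outside their union.*

**Proof.** Put $k=n-s$ and $d=h_{k-1}$, and consider the interior cells $I$ of the grid $d\mathbb Z$. We first eliminate $L_1,\dots,L_k$, which are $\mathcal F_{k-1}$-measurable. From the finitely many vectors
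$$(L_1\psi_{I,j},\dots,L_k\psi_{I,j})\in\mathbb R^k,$$
select a basis of their span with maximal volume, breaking ties in a fixed order. By Cramer's rule, every one of these vectors is a combination of the selected ones with coefficients in $[-1,1]$. Subtract from $\psi_{I,j}$ the corresponding combination of the selected functions. This gives $\tilde\psi_{I,j}\in H_k$ with $\|\tilde\psi_{I,j}\|_H\le Ck$.

Call an interior cell *regular* if it is neither the cell of a selected function nor adjacent to one. On a regular cell $I$ we have $\tilde\psi_{I,j}=\psi_{I,j}$. Let $B_{n,0}$ be the closure of the part of $[0,1]$ not covered by regular cells. Its measure is at most $(3k+3)d$, so it is $(k-1)$-thin by (3.1).

For a regular cell $I=[a,a+d]$, define the linear map $T_I:\Pi_s\to H_k$ by $T_I(t^j)=\tilde\psi_{I,j}$. Apply Lemma 3.1 to $\ell_i=L_{k+i}\circ T_I$, obtaining sets $Z_{I,i}$ and a polynomial $u_I$. For $1\le i\le s$, set
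$$B_{n,i}=\bigcup_{I=[a,a+d]\text{ regular}}\{t\in I:\operatorname{dist}(t,a+dZ_{I,i})\le h_{k+i-1}\}.$$
This set depends only on $L_1,\dots,L_{k+i}$, so it is $\mathcal F_{k+i-1}$-measurable. An interval of length $e_{k+i-1}\le d$ meets at most three cells. It therefore meets $B_{n,i}$ in measure at most $6s^2h_{k+i-1}$, and $B_{n,i}$ is $(k+i-1)$-thin.

Let $t$ lie outside all these sets, and let $I$ be a regular cell containing it. The function $T_Iu_I$ belongs to $H_n$ and has norm at most $Ck$. By (2.3), (2.4) and Lemma 3.1,
$$\sigma_n(t)\ge\frac ck\,d^{s+1/2}\prod_{i=1}^s\frac{h_{k+i-1}}d=\frac ck\prod_{i=1}^{s+1}h_{n-i}^{\alpha_i}.$$
Now (2.2) gives
$$\log(1/\sigma_n(t))\le y_n-(1+\tau)\sqrt{y_n}+C\log y_n\le y_n-\sqrt{y_n}$$
for large $A$, uniformly in $n$. □

The set $[X_m-h_m,X_m+h_m]\cap[0,1]$ is also $m$-thin. Together with Lemma 3.3, this specifies at most $s+2$ thin sets for each index $m$. Discard $G_0^c$ and the events of Lemma 3.2 for all these sets. The discarded probability is at most
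$$C/A+C\sum_{m\ge0}y_m^{-1}\le C/A.$$
On the remaining event, $G_0,\dots,G_s$ hold. If $n>s$ and $G_m$ holds for all $m<n$, then no zero lies in any $B_{n,i}$, and so $G_n$ holds. Thus every $G_n$ holds, and the root error of $X_n$ exceeds $h_n\ge\exp(-A\rho^n)$ for every $n$. This proves the first assertion.

### 3.3. Values of $f$ only

Let $q=1$ and $L_nf=f(t_n)$. A symmetric placement of points can cancel the leading error in an estimate of $f'$. We must show that such gains do not accumulate.

Form the list consisting of $r+1$ copies each of $0$ and $1$, followed by $t_1,\dots,t_n$. Let $S_n\subset[0,1]$ consist of $X_{n-1}$, the entries of the list, and the zeros of $V'$ for every monic polynomial $V$ of degree $r$ whose zeros are $r$ entries of the list. This set is $\mathcal F_{n-1}$-measurable and has at most $Cn^r$ points.

Put $\eta_n=A^{-2}n^{-r-2}$. If $|t-x|\le\eta_n\sigma_{n-1}(t)$, the Lipschitz property gives
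$$\tfrac23\sigma_{n-1}(x)\le\sigma_{n-1}(t)\le2\sigma_{n-1}(x).$$
For fixed $x$, the integral of $p_{n-1}$ over such $t$ is therefore at most $6\eta_n$. Apply Lemma 2.6 with $\Lambda=A$, and sum over $x\in S_n$ and $n\ge1$. Outside an event of probability $C/A$, we have $\|g'\|_\infty\le A$ and
$$\operatorname{dist}(z,S_n)>\eta_n\sigma_{n-1}(z) \tag{3.2}$$
for all $n\ge1$ and all zeros $z$ of $g$ with $\sigma_{n-1}(z)>0$.

Fix such an $f$ and a zero $z$. Put $D_n=\operatorname{dist}(z,\{0,1,t_1,\dots,t_n\})$, with $D_n=D_0$ for $n\le0$. Suppose that $\sigma_{n-1}(z)>0$, which holds for $n=1$. Let $d_1\le d_2\le\cdots$ be the distances from $z$ to the entries of the list. Then
$$d_1=D_n>0,\qquad d_{i+1}\ge D_{n-i},\qquad d_{r+1}\le D_0.$$
Let $V$ be the monic polynomial whose zeros are the $r$ nearest entries. Fix a smooth $\chi$ supported in $(-1,1)$ and equal to $1$ near $0$. The function
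$$d_{r+1}^{1/2}\,V(t)\,\chi\big((t-z)/d_{r+1}\big)$$
lies in $H_n$, and by scaling its norm is at most $C$. Hence $\sigma_n(z)\ge c\,d_{r+1}^{1/2}|V'(z)|$.

Let $h=\operatorname{dist}(z,S_n)\le d_1$. On $(z-h,z+h)$ the function $V'/V$ has no zero or pole. Its derivative is $-\sum_\zeta(t-\zeta)^{-2}\le-1/(4d_1^2)$, where $\zeta$ runs over the zeros of $V$. Thus $|V'(z)/V(z)|\ge h/(4d_1^2)$. Since $|V(z)|=d_1\cdots d_r$, (3.2) yields
$$\sigma_n(z)\ge c\,\eta_n\frac{\sigma_{n-1}(z)}{D_n}\prod_{i=1}^{s+1}D_{n-i}^{\alpha_i}. \tag{3.3}$$
In particular $\sigma_n(z)>0$, so (3.2) and (3.3) hold for all $n\ge1$.

Set $\lambda_n=\log(1/\sigma_n(z))$, $\beta_n=\log(1/D_n)\ge0$ and $\kappa_n=C\log(A(n+1))$. By (2.5), $\lambda_0,\beta_0\le\kappa_0$. By (3.2) and (3.3),
$$\beta_n\le\lambda_{n-1}+\kappa_n,\qquad \lambda_n+\beta_n\le\lambda_{n-1}+\sum_i\alpha_i\beta_{n-i}+\kappa_n.$$
Let $T_n=\beta_1+\dots+\beta_n$, with $T_n=0$ for $n\le0$. Summing the second inequality and then using the first, we get
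$$\max\{\lambda_n,T_{n+1}\}\le\sum_i\alpha_iT_{n-i}+C(n+1)\kappa_n. \tag{3.4}$$
By (2.1), the numbers $M_n=\max_{m\le n}\gamma^{-m}T_m$ satisfy $M_{n+1}\le M_n+C(n+1)\kappa_n\gamma^{-n}$. Therefore $M_n\le C\log A$, and (3.4) gives $\lambda_n\le C\gamma^n\log A$. Since $X_n\in S_{n+1}$, (3.2) implies
$$|X_n-z|>\exp(-CA\gamma^n)\qquad(n\ge0).$$
This completes the proof of Theorem 2.1.

## 4. Proof of Theorem 2.2

For (a), put $N=\log\log(1/\epsilon)/\log\rho$. The final error exceeds $\sqrt\epsilon$ with probability at most $\sqrt\epsilon$. Theorem 2.1 with $A=\rho^{N-n}/2$ therefore gives
$$P_r(n(f)\le n)\le\sqrt\epsilon+C\rho^{n-N}.$$
Summing $P_r(n(f)>n)$ over $0\le n<N$ shows that the average cost is at least $N-(N+1)\sqrt\epsilon-C$. This proves (a).

For (b), let $m_1=1/2,m_2,\dots$ be the bisection midpoints for $g$, computed when needed. We stop at once if an exact zero is found. The method makes attempts $j=1,2,\dots$, and attempt $j$ proceeds as follows.

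1. Set $x_i=m_i$ for $j\le i\le j+s$, and set $k=j+s$.
2. If $g(x_{k-s}),\dots,g(x_k)$ are not distinct, abandon the attempt. Otherwise let $Q\in\Pi_s$ satisfy $Q(g(x_i))=x_i$ for $k-s\le i\le k$, and put $x_{k+1}=Q(0)$.
3. Abandon the attempt unless
$$x_{k+1}\in[0,1],\qquad |x_{k+1}-x_k|\le2^{-k/2},\qquad |g(x_{k+1})|\le\tfrac12\min_{k-s\le i\le k}|g(x_i)|.$$
If these tests are passed, increase $k$ and return to step 2.

For every $f\in F$ the method produces arbitrarily small residuals, either in an infinite attempt or along the bisection sequence.

**Lemma 4.1.** *Let $g\in C^s([0,1])$ satisfy $g(0)<0<g(1)$ and $K=K(g)<\infty$. For $0<\epsilon<1/3$, the method finds a point with $|g(x)|\le\epsilon$ within $\log\log(1/\epsilon)/\log\rho+C\log^2K$ evaluations.*

**Proof.** In every attempt, the initial and accepted points satisfy
$$|g(x_k)|\le K2^{-k},\qquad |x_{k+1}-x_k|\le2^{-k/2}, \tag{4.1}$$
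and any $s+1$ consecutive points are distinct.

Let $k\ge k_1=\lceil C_1\log K\rceil$, where $C_1$ is a large constant. By (4.1), the points $x_{k-s},\dots,x_k$ lie in one component of $\{|g|<1/K\}$. Their values are therefore distinct. Denote these values by $v_0,\dots,v_s$, with $|v_0|$ largest. Let $G$ be the inverse of $g$ on this component, and put $z=G(0)$.

The derivative $G^{(s)}$ is a fixed polynomial in $g',\dots,g^{(s)}$, divided by $(g')^{2s-1}$ and evaluated at $G$. Since $G$ is $K$-Lipschitz, $G^{(s)}$ has modulus of continuity at most $K^C\omega$. Newton's interpolation formula gives
$$z-x_{k+1}=\big(G[v_1,\dots,v_s,0]-G[v_0,\dots,v_s]\big)\prod_{i=1}^s(-v_i).$$
Each divided difference equals $G^{(s)}(\xi)/s!$ for some $|\xi|\le|v_0|$. Hence
$$|x_{k+1}-z|\le K^C\omega(|v_0|)\prod_{i=1}^s|v_i|. \tag{4.2}$$

The zero $z$ is at distance at least $K^{-2}$ from the endpoints. For large $C_1$, (4.1) and (4.2) thus give $x_{k+1}\in[0,1]$ and
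$$|g(x_{k+1})|\le K|x_{k+1}-z|\le\tfrac12\min_i|v_i|.$$
They also give $|x_{k+1}-x_k|\le2K^22^{-k}\le2^{-k/2}$. So no attempt is abandoned at an index $k\ge k_1$. There are at most $k_1$ attempts, and the abandoned ones together cost at most $C\log^2K$.

Consider the last attempt. Put $y_i=A\rho^i$ with $A=C_2\log^2K$, and now let $e_i=\exp(-y_i-\sqrt{y_i})$. Let $k_0\ge k_1$ be the least integer with $K2^{-k_0}\le e_s$. We claim that $|g(x_{k_0+i})|\le e_i$ for all $i\ge0$. This follows from (4.1) for $i\le s$. For $i>s$, the product in (4.2) is at most the product of the $s$ most recent residuals. Induction and (2.2) give
$$|g(x_{k_0+i})|\le K^C\sqrt{y_i}\prod_{l=1}^{s+1}e_{i-l}^{\alpha_l}=K^C\sqrt{y_i}\exp(-\tau\sqrt{y_i})\,e_i\le e_i,$$
if the constant $C_2$ is large enough. The lemma follows because $k_0\le C\log^2K$ and $e_i\le\exp(-\rho^i)$. □

To guarantee the root error as well, run the method until $|g(x)|\le\epsilon^2$. Evaluate $g$ at the endpoints of $J=[x-\epsilon,x+\epsilon]\cap[0,1]$. If the product of these values is nonpositive, return $x$. Otherwise return the first $m_i$ with $2^{-i}\le\epsilon$ and $|g(m_i)|\le\epsilon$. This algorithm terminates with both errors at most $\epsilon$ for every $f\in F$.

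If $\epsilon\le1/(2K^2)$, then $|g|<1/K$ on $J$, so $g$ is monotone there. By (2.6), $J$ contains a zero, and the sign test succeeds. If $\epsilon>1/(2K^2)$, the final bisection costs at most $C\log K$. In both cases,
$$n(f)\le\frac{\log\log(1/\epsilon)}{\log\rho}+C\log^2K.$$
Lemma 2.5 gives $E\log^2K<\infty$, which proves (b).

## 5. Proof of Theorem 2.3

Here $g=f'$ and $s=r-1$.

*Lower bounds.* Since $g(0)<0<g(1)$ and $\|g'\|_\infty\le K$, the point $x-g(x)/K$ lies in $[0,1]$. Taylor's formula gives $\Delta(x)\ge g(x)^2/(2K)$. Thus $\Delta(X_n)\le\epsilon$ implies that $2K>\epsilon^{-1/2}$ or $|g(X_n)|\le\epsilon^{1/4}$. By Lemma 2.5 and Theorem 2.1, success with probability $1-\delta$ requires
$$1-\delta\le C\epsilon^{1/16}+\frac{C\rho^n}{\log(1/\epsilon)}.$$
For values of $f$ only, the same holds with $\gamma$. Both lower bounds follow.

*Upper bounds.* A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one minimizer [6, Lemma 2.6]. Apply this on $(0,1)$ and use the boundary slopes and Lemma 2.5. Almost surely, $K<\infty$ and $f$ has a unique global minimizer $z\in(0,1)$, with $f''(z)>0$.

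For such $f$ and a uniform grid of sufficiently small mesh $d$, let $\hat t$ be a grid point with the least value. Then $f''>0$ on $[\hat t-d,\hat t+d]$, and $z$ lies in the interior of this interval.

If derivatives are available, fix $d$ so that this happens with probability at least $1-\delta/2$. Apply the method of Lemma 4.1 to $f'$ on that interval, after rescaling it to $[0,1]$. The rescaled function has finite $K$, and convexity gives $\Delta(x)\le|f'(x)|$ on the interval. The cost beyond $\log\log(1/\epsilon)/\log\rho$ is bounded by a finite random variable that does not depend on $\epsilon$. Truncating it at a large constant loses probability at most $\delta/2$. This proves the first formula.

If only values of $f$ are available, put $y_k=A\gamma^k$ and $e_k=\exp(-y_k-\sqrt{y_k})$. Use a grid of mesh at most $e_r/(r+1)$, and let $x_0,\dots,x_r$ be the $r+1$ grid points nearest to $\hat t$. For $k\ge r$, let $Q\in\Pi_r$ interpolate $f$ at $x_{k-r},\dots,x_k$. Let $x$ be the first minimizer of $Q$ on $[x_k-2e_k,x_k+2e_k]\cap[0,1]$. Choose $x_{k+1}\in[0,1]$ within $e_{k+1}/2$ of $x$ and distinct from the earlier points.

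We claim that, for $f$ as above and all sufficiently large $A$,
$$|x_k-z|\le e_k\qquad(k\ge0). \tag{5.1}$$
This holds for $k\le r$. Assume that it holds through some $k\ge r$, and put $J=[z-3e_{k-r},z+3e_{k-r}]$ and $R=f-Q$. For large $A$ we have $J\subset(0,1)$.

The function $R$ has $r+1$ zeros in $J$, so each of $R',\dots,R^{(r)}$ vanishes somewhere in $J$. Since $Q^{(r)}$ is constant, both $|R^{(r)}|$ and $|R''|$ are at most $CK\omega(e_{k-r})$ on $J$. In particular, $Q''\ge f''(z)/2$ on $J$ for large $A$.

By Rolle's theorem, $R'$ has at least $i$ distinct zeros within $e_{k-i}$ of $z$, for $1\le i\le s$. We can therefore choose distinct zeros $\xi_1,\dots,\xi_s$ of $R'$ with $|\xi_i-z|\le e_{k-i}$. The interpolation remainder formula for $R'$, together with the version of (2.2) for $\gamma$, gives
$$|Q'(z)|=|R'(z)|\le CK\omega(e_{k-r})\prod_{i=1}^se_{k-i}\le CK\sqrt{y_{k+1}}\exp(-\tau\sqrt{y_{k+1}})\,e_{k+1}.$$
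Since $Q(x)\le Q(z)$, strong convexity yields $|x-z|\le4|Q'(z)|/f''(z)$. For large $A$ this is at most $e_{k+1}/2$, uniformly in $k$. This proves (5.1).

Consequently, for almost every $f$ and all sufficiently large $A$, we have $\Delta(x_k)\le Ke_k^2\le\exp(-\gamma^k)$ for all $k$. Fix $A$ so that this holds with probability at least $1-\delta$. The grid does not depend on $\epsilon$, and each further step costs one evaluation. This proves the second formula.

## 6. Proof of Theorem 2.4

First fix the starting point and translate it to $0$. For $0<h\le1$, let $Q_h$ be the law of
$$f(t)=h\xi_0+\sum_{j=1}^n\xi_jt^j,$$
where the $\xi_j$ are independent standard normal variables. Its Cameron–Martin norm is given by $\|u\|_{(h)}^2=u_0^2/h^2+\sum_{j\ge1}u_j^2$, where $u_j$ are the coefficients of $u$. Let $\sigma_k(t)$ be the conditional standard deviation of $f(t)$ after $k$ evaluations. Put $\nu_0=1$ and $\nu_k=\nu_0+\dots+\nu_{k-1}=2^{k-1}$ for $k\ge1$.

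We prove the following by induction on $k=0,\dots,n$. For each $N$, if $S$ is a set of at most $N$ points determined measurably by the first $k$ values, then
$$Q_h\big(f\text{ has a zero }z\in[-h,h]\text{ with }\operatorname{dist}(z,S)\le\eta h^{\nu_k}\big)\to0\quad(\eta\to0), \tag{6.1}$$
uniformly in $h$, in the iteration, and in the choice of $S$.

Fix $\delta>0$. We first find $b>0$, depending only on $n$ and $\delta$, such that with probability at least $1-\delta$,
$$\sigma_k(z)\ge bh^{\nu_k}\quad\text{at every zero }z\in[-h,h]. \tag{6.2}$$
For $k=0$ this follows from $\sigma_0\ge h$. For $k\ge1$, apply Lemma 3.1 to the first $k$ functionals restricted to $\Pi_k$. The set $Z_i$ is determined by the first $i-1$ values. By induction, there is $\eta_0\in(0,1)$ such that, with probability at least $1-\delta$, every zero $z\in[-h,h]$ satisfies $\operatorname{dist}(z,Z_i)>\eta_0h^{\nu_{i-1}}$ for all $i\le k$. Then
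$$|u(z)|\ge c_k\eta_0^kh^{\nu_k}.$$
Since $\|u\|_1=1$, we have $|u_0|\le|u(z)|+h$, and so $\|u\|_{(h)}\le2+|u(z)|/h$. Therefore
$$\sigma_k(z)\ge\frac{|u(z)|}{\|u\|_{(h)}}\ge\tfrac13\min\{h,|u(z)|\},$$
which proves (6.2).

Choose $\Lambda$, independent of $h$, so that $\sup_{[-1,1]}|f'|\le\Lambda$ with probability at least $1-\delta$. Apply Lemma 2.6 conditionally to the set of $t\in[-h,h]$ with $\sigma_k(t)\ge bh^{\nu_k}$ and $\operatorname{dist}(t,S)\le\eta h^{\nu_k}$. The probability in (6.1) is then at most $2\delta+4\Lambda N\eta/b$. This completes the induction.

Take $k=n$, let $S$ consist of the output of the iteration, and denote the resulting uniform bound in (6.1) by $\Psi(\eta)$. Fix $R>0$. Constants may now depend on $R$ and $n$. Let $\Omega_h$ be the Borel set of pairs $(f,x)\in\Pi_n\times[-R,R]$ such that $\|f\|_1\le R$ and $f$ has a real zero $z$ with
$$|z-x|\le h,\qquad |\phi(f,x)-z|\le\eta h^{\nu_n}.$$
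For fixed $x$, use the Taylor coefficients at $x$ as coordinates on $\Pi_n$. This change preserves Lebesgue measure. On the section of $\Omega_h$ at $x$, the constant coefficient is at most $Ch$ in absolute value and the others are at most $C$. The density of $Q_h$ is thus at least $c/h$ on this section. Integrating over $x$ gives
$$|\Omega_h|\le Ch\,\Psi(\eta).$$

Let $\mathcal E_R$ be the set of $f$ with $\|f\|_1\le R$ that have a zero $z\in(-R,R)$ at which $\phi(f,x)-z=o(|x-z|^{\nu_n})$. For each $f\in\mathcal E_R$, the section of $\Omega_h$ at $f$ has length at least $2h$ for all small $h$. By Fubini's theorem and Fatou's lemma along $h=1/m$, the outer measure of $\mathcal E_R$ is at most $C\Psi(\eta)$. Letting $\eta\to0$ shows that $\mathcal E_R$ is a null set. Taking the union over integers $R$ completes the proof.
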